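# Beyond Truncated Bayes Rules—The Least Savings Loss of a Minimax Rule in High Dimension

Claude

*Autonomous unpublished manuscript*

Efron and Morris found the best rule against a normal prior in Baranchik's class of minimax estimators of $k$ normal means. We admit all minimax estimators, and let $k\to\infty$ with the means drawn independently from a fixed prior. For a normal prior we find the least relative savings loss up to a factor $1+o(1)$. It is smaller than that of the best truncated Bayes rule by a factor $\exp\{-(c+o(1))\sqrt{k\log k}\}$, with $c>0$ explicit. For an arbitrary prior we find the exact exponential rate. If the prior is not normal and has a finite absolute moment of some positive order, every rule whose unbiased risk estimate never exceeds the minimax risk is worse than the optimum by an exponential factor.

## 1. THE PRICE OF DOMINATING THE MLE

A statistician who has a prior distribution, but insists on doing at least as well as the maximum likelihood estimator at every parameter value, must give up part of the Bayes savings. This article determines how large that part is when many means are estimated together.

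Let
$$x_i=\theta_i+\xi_i,\qquad \xi_i\sim N(0,1)\ \text{independently},\quad i=1,\dots,k,\quad k\ge3, \tag{1.1}$$
and put $S=\|\mathbf x\|^2$ and $R(\theta,\delta)=E_\theta\|\delta-\theta\|^2$. A rule is minimax if $R(\theta,\delta)\le k$ for all $\theta$. The James–Stein rule [19] is $\delta^1=(1-(k-2)/S)\mathbf x$, with risk $k-(k-2)^2E_\theta S^{-1}$.

For the Bayesian calculations the $\theta_i$ are independent with a common distribution $G$. Write $f$ for the marginal density of $x_i$, and $\psi=f'/f$. The Bayes rule is $\delta_i^*=x_i+\psi(x_i)$, and it saves $kE_G\psi^2$ over the MLE. The fraction of this amount that a rule $\delta$ forfeits is its relative savings loss,
$$\mathrm{RSL}(G,\delta)=\frac{E_G\|\delta-\delta^*\|^2}{kE_G\psi^2}. \tag{1.2}$$
Our subject is
$$\rho_k(G)=\inf\{\mathrm{RSL}(G,\delta):\delta\text{ minimax}\}. \tag{1.3}$$
When $G=N(0,1/b-1)$, $0<b\le1$, we write $b$ in place of $G$. In that case $\delta^*=(1-b)\mathbf x$ and $E_G\psi^2=b$.

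Problems of this kind go back to Hodges and Lehmann [17]; see also Bickel [6]. Efron and Morris [13] worked within Baranchik's class [2], the rules $(1-(k-2)\tau(S)/S)\mathbf x$ with $\tau$ nondecreasing and $0\le\tau\le t\le2$. For the prior $b$ their optimum is the truncated Bayes rule
$$\delta_b^{t+}=\bigl(1-\min\{b,\ t(k-2)/S\}\bigr)\mathbf x. \tag{1.4}$$
The choice $t=2$ is best if the prior is right. The choice $t=1$ is best if the true prior is very diffuse, and then gives the limiting RSL $2/k$, which they showed to be the minimax value.

Berger [3, 4] enlarged the class to the rules whose unbiased risk estimate, in the sense of Stein [23], is at most $k$ everywhere; see also Chen [10]. For a normal prior the optimum is still $\delta_b^{2+}$. This larger class contains the usual Bayes minimax and multiple shrinkage rules [5, 15, 16]. The unbiased estimate is known to miss some improvements, such as those of Shao and Strawderman [21], but we know of no earlier evaluation of (1.3) itself.

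We prove three results, each for a fixed prior and $k\to\infty$.

1. For a normal prior, $\rho_k(b)\sim(2/e)q(s_k)$, where $q$ is the $\chi^2_k$ density and $s_k$ is given in (3.2) (Theorem 1). This is smaller than $\mathrm{RSL}(b,\delta_b^{2+})$ by more than any power of $k$. The rules that approach it also keep the RSL $2/k$ at diffuse priors.
2. For every $G$, the quantity $-k^{-1}\log\rho_k(G)$ converges to the information number $I(G)$ of (5.3) (Theorem 2).
3. If $G$ is not normal and $I(G)>0$, Berger's class falls short of this exponent (Theorem 3). A finite absolute moment of any positive order ensures $I(G)>0$.

Below, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The letters $c$ and $C$ denote positive constants that depend on neither $k$ nor $\theta$.

## 2. RULES WHICH SWITCH FROM BAYES TO JAMES–STEIN

In Sections 2–4 we fix $b\in(0,1]$ and put
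$$T=bS,\qquad d(T)=1-(k-2)/T.$$
Under the prior $b$, the statistic $T$ has the $\chi_k^2$ density $q$. For a given $\theta$, let $p$ be the density of $T$, and define
$$m=E_\theta T-2k=b(k+\|\theta\|^2)-2k,\qquad \ell=p'/p,\qquad \beta(T)=\frac{k-2}{T}-2\ell(T). \tag{2.1}$$
Then $R(\theta,\delta^*)=k+bm$, so the Bayes rule loses to the MLE exactly when $m>0$.

A *switch* is a measurable function $w(T)$ with values in $[0,1]$ that equals 0 for $T\le2k$ and 1 for $T\ge2k+k^{0.55}$. It defines the rule
$$\delta_w=(1-w(T))\,\delta^*+w(T)\,\delta^1. \tag{2.2}$$
We write $1_s$ for the indicator of $T>s$.

*Lemma 1:* $R(\theta,\delta_w)=k+b\,[m-\Gamma_m(w)]$, where
$$\Gamma_m(w)=\int_0^\infty T\,[(2w-w^2)d^2+4wd\ell]\,p\,dT. \tag{2.3}$$

*Proof:* Let $E^\circ$ and $\delta^\circ$ be the expectation and the Bayes rule for the uniform prior on the sphere of radius $\|\theta\|$. The marginal density of $\mathbf x$ is proportional to $T^{1-k/2}p(T)$. Adding its logarithmic gradient to $\mathbf x$ gives $\delta^\circ=(1-b\beta)\mathbf x$, and therefore
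$$\|\delta_w-\delta^\circ\|^2=bT\,[(1-w)d+2\ell]^2. \tag{2.4}$$
The risk of $\delta_w$ is constant on the sphere, so it equals the Bayes risk of $\delta^\circ$ plus the expectation of (2.4). Subtract the same identity for $w\equiv0$.

The norm $\|\mathbf x\|$ is a 1-Lipschitz function of a standard normal vector and has variance at most 1. Gaussian concentration therefore gives
$$P_\theta\{|\sqrt T-\sqrt{2k+m}|\ge1+y\}\le2e^{-y^2/2},\qquad y\ge0. \tag{2.5}$$

*Lemma 2:* For large $k$, every switch has $R(\theta,\delta_w)<k$ whenever $|m|>k^{0.6}$.

*Proof:* We have $\|\delta_w\|\le\|\mathbf x\|$. If $m<-k^{0.6}$, then by (2.5) $\delta_w=\delta^*$ outside an event of probability at most $Ce^{-ck^{0.2}}$. The loss has second moment $O(k^2)$, so $R(\theta,\delta_w)\le k+bm+o(1)<k$.

If $m>k^{0.6}$, put $\mu=2k+m$. Now $\delta_w=\delta^1$ outside an event of probability at most $Ce^{-c\mu^{0.2}}$, on which the loss is at most $C\mu$. By Jensen's inequality,
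$$R(\theta,\delta_w)\le k-b(k-2)^2/\mu+C\mu e^{-c\mu^{0.2}}<k.$$

*Lemma 3:* The following hold uniformly for $|m|\le k^{0.6}$.

(i) $\beta$ is bounded on $(0,\infty)$.

(ii) $\beta=\frac12+O(k^{-0.4})$ and $\ell=O(k^{-0.4})$ for $|T-2k|\le3k^{0.6}$.

(iii) $\beta\le\frac12+O(k^{-0.4})$ for $0<T\le2k+3k^{0.6}$.

*Proof:* With $r=\|\theta\|$ and $\nu=k/2-1$, the posterior mean for the sphere is
$$\delta^\circ=r\,\frac{I_{\nu+1}(r\sqrt S)}{I_\nu(r\sqrt S)}\,\frac{\mathbf x}{\sqrt S},$$
where $I_\nu$ is the modified Bessel function. The bounds of Amos [1] imply that, for $\nu\ge0$ and $y>0$, the ratio $I_{\nu+1}(y)/I_\nu(y)$ equals $y/(\kappa+\sqrt{\kappa^2+y^2})$ for some $\kappa\in[\nu,\nu+1]$. Thus
$$1-b\beta=\frac{r^2}{\kappa+\sqrt{\kappa^2+r^2S}}. \tag{2.6}$$
Since $r^2=O(k)$, this proves (i). The right side is a smooth function of $(\kappa/k,\ r^2/k,\ S/k)$, equal to $1-b/2$ at $(1/2,\ 2/b-1,\ 2/b)$. This proves (ii). It decreases in both $\kappa$ and $S$, which proves (iii).

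On $|T-2k|\le3k^{0.6}$ the integrand of (2.3) is consequently
$$\tfrac k2\,[\,2w-w^2+O(k^{-0.4})\,w\,]\,p. \tag{2.7}$$
By (i) and (2.5), the rest of the integral is $o(1)$.

## 3. THE LAST POINT AT WHICH ONE CAN SWITCH

The rule $\delta_b^{2+}$ leaves the Bayes rule at $T=2k-4$. One can wait considerably longer. Define
$$\omega=\sqrt{2b(4-b)},\qquad z_k=\sqrt{\log\frac{k}{8\pi\omega^2}}, \tag{3.1}$$
so that $\phi(z_k)=2\omega/\sqrt k$, and let
$$s_k=2k+\omega\sqrt k\left(z_k+\frac{\bar\Phi(z_k)}{\phi(z_k)}\right)+\frac{4b(3-b)}{3(4-b)}(z_k^2-1)+(4-b)(3b-2). \tag{3.2}$$
In particular $s_k-2k\sim\omega\sqrt{k\log k}$.

*Lemma 4:* Fix $a\ne0$ and put $s=s_k+a$.

(i) If $a<0$ and $k$ is large, then $\Gamma_m(1_s)>m$ for all $|m|\le k^{0.6}$.

(ii) If $a>0$ and $k$ is large, then $\Gamma_m(1_s)<m$ for some $m=m_k\in(0,k^{0.6})$. Along this sequence $p(s)\sim2/k$ and $P_\theta(T>s)=O(k^{-1/2})$.

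*Proof:* The second and third cumulants of $T$ are
$$V=\omega^2k+4bm,\qquad \kappa_3=16b^2(3-b)k+24b^2m.$$
After a rotation, $T$ is a sum of $k$ independent identically distributed terms. Uniformly for $|m|\le k^{0.6}$, each of its cumulants is $O(k)$, and its characteristic function at $u$ has modulus at most $(1+4b^2u^2)^{-k/4}$. The Fourier proof of the Edgeworth expansion for densities [14, Section XVI.2] is therefore uniform in $m$. It gives, for the density of $(T-2k-m)/\sqrt V$,
$$\phi(y)\left[1+\frac{\kappa_3}{6V^{3/2}}(y^3-3y)+O\!\left(\frac{1+y^6}{k}\right)\right]+O(k^{-3/2}), \tag{3.3}$$
uniformly in $y$. Whenever we integrate (3.3) we stop at $y=k^{0.1}$ and use (2.5) beyond that point.

Let $z=(s-2k-m)/\sqrt V$. By (2.7),
$$\Gamma_m(1_s)=\tfrac k2(1+o(1))P_\theta(T>s)+o(1).$$
This exceeds $m$ if $m\le-1$. It also exceeds $m$ if $z\le z_k/2$, since (3.3) then gives $P_\theta(T>s)\ge k^{-1/7}$.

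There remains the range $m>-1$, $z>z_k/2$. In it
$$m=O(\sqrt{k\log k}),\qquad z=O(\sqrt{\log k}),\qquad \phi(z)=O(k^{-1/8}).$$
Integration by parts in (2.3) yields
$$\Gamma_m(1_s)=E_\theta\left[T-2k+\frac{(k-2)^2}{T};\ T>s\right]-4(s-k+2)p(s). \tag{3.4}$$
For $T\ge2k$, the quantity being averaged is $\frac k2+\frac34(T-2k)+O(1+(T-2k)^2/k)$. By (3.3) the remainder contributes $o(1)$. With $\gamma=16b^2(3-b)/\omega^3$, (3.3) also gives
$$\begin{aligned}
kP_\theta(T>s)&=k\bar\Phi(z)+\tfrac\gamma6\sqrt k\,(z^2-1)\phi(z)+o(1),\\
E_\theta[T-2k;\,T>s]&=m\bar\Phi(z)+\omega\sqrt k\,\phi(z)+o(1),\\
kp(s)&=\sqrt k\,\phi(z)/\omega+o(1).
\end{aligned} \tag{3.5}$$
Expanding $\sqrt V$ in the definition of $z$, we find
$$m=s-2k-\omega\sqrt k\,z-\frac{2bzm}{\omega\sqrt k}+o(1).$$
Together these give
$$\Gamma_m(1_s)-m=J(z)-(s-2k)+\Delta+o(1), \tag{3.6}$$
where
$$J(z)=\tfrac k2\bar\Phi(z)+\omega\sqrt k\,z,\qquad A(z)=\frac{\gamma(z^2-1)}{12}+\frac{3\omega}4-\frac4\omega,$$
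$$\Delta=\sqrt k\,\phi(z)A(z)+\tfrac34m\bar\Phi(z)+\frac{2bzm}{\omega\sqrt k}.$$
Definition (3.2) is the same as
$$s_k-2k=J(z_k)+2\omega A(z_k)+2b. \tag{3.7}$$

We have $J'(z_k)=0$ and $J''(y)=\frac k2y\phi(y)>0$ for $y>0$. Suppose first that $|z-z_k|\ge k^{-1/5}$. In the formula $J(z)-J(z_k)=\int_{z_k}^z(z-y)J''(y)\,dy$, keep only the leftmost subinterval of length $k^{-1/5}$. This shows that
$$J(z)-J(z_k)\ge ck^{0.1}\bigl(1+\sqrt k\,\phi(z)\bigr).$$
On the other hand, $|\Delta|\le C(1+\sqrt k\,\phi(z))\log k$ and $s-2k-J(z_k)=O(\log k)$. So (3.6) is positive for large $k$.

Suppose next that $|z-z_k|\le k^{-1/5}$. Then
$$\sqrt k\,\phi(z)=2\omega\bigl(1+O(z_kk^{-1/5})\bigr),\qquad m\sim\omega\sqrt k/z_k.$$
Hence $m\bar\Phi(z)\to0$ and $\Delta=2\omega A(z_k)+2b+o(1)$. By (3.6) and (3.7),
$$\Gamma_m(1_s)-m=J(z)-J(z_k)-a+o(1).$$
Since $J(z)\ge J(z_k)$, this proves (i). For (ii), choose by continuity $m\in(0,s-2k)$ with $z=z_k$, and use (3.5).

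## 4. THE BEST MINIMAX RULES FOR A NORMAL PRIOR

An abrupt switch at $s_k$ has RSL asymptotic to $2q(s_k)$. Smoothing the switch gains a further factor $e$, and no minimax rule gains more.

For $\varepsilon>0$ put $y=(T-s_k+\varepsilon)/4$ and define
$$w_\varepsilon(T)=\begin{cases}0,&y<-\log k,\\ (1+e^{1-y})^{-1},&|y|\le\log k,\\ 1,&y>\log k.\end{cases} \tag{4.1}$$

*Theorem 1:* For fixed $b\in(0,1]$, as $k\to\infty$,
$$\rho_k(b)\sim\frac2e\,q(s_k). \tag{4.2}$$
For each fixed $\varepsilon>0$ and all large $k$, the rule $\delta_{w_\varepsilon}$ has risk less than $k$ at every $\theta$. Moreover $\mathrm{RSL}(b,\delta_{w_\varepsilon})/\rho_k(b)\to e^{\varepsilon/4}$.

*Proof:* We use throughout that $(\log q)'=-\frac14+O(k^{-0.4})$ for $|T-2k|\le3k^{0.6}$, and that $(\log q)'\le-\frac14$ for $T\ge2k-4$.

*The upper bound.* Put $s=s_k-\varepsilon/2$. The switches $w_\varepsilon$ and $1_s$ differ only where $|T-s|=O(\log k)$. There $p(T)=p(s)(1+O(k^{-0.4}\log k))$ by Lemma 3. Thus (2.7) gives, uniformly for $|m|\le k^{0.6}$,
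$$\Gamma_m(w_\varepsilon)-\Gamma_m(1_s)=\frac k2p(s)\left\{\int[1_{\{T\le s\}}-(1-w_\varepsilon)^2]\,dT+o(1)\right\}.$$
Since $\int_{-\infty}^\infty[1_{\{y\le0\}}-(1+e^{y-1})^{-2}]\,dy=0$, the expression in braces is $\varepsilon/2+o(1)$. Lemmas 1, 2 and 4(i) now show that the risk is less than $k$ everywhere. By dominated convergence,
$$\mathrm{RSL}(b,\delta_{w_\varepsilon})=\frac1k\int Tw_\varepsilon^2d^2q\,dT\sim2q(s_k-\varepsilon)\int_{-\infty}^\infty\frac{e^{-y}\,dy}{(1+e^{1-y})^2}\sim\frac2e\,e^{\varepsilon/4}q(s_k).$$

*The lower bound.* We use a constrained risk argument with two priors, in the spirit of [9, 17]. Put $s=s_k+\varepsilon$ and take $m$ from Lemma 4(ii). Let $\delta$ be any minimax rule, not necessarily spherically symmetric. On the sphere determined by $m$, its average risk is less than that of $\delta_{1_s}$. Writing $D=T(d+2\ell)^2=T(1-\beta)^2$, we get from (2.4)
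$$\frac1bE^\circ\|\delta-\delta^\circ\|^2\le\int_0^sDp\,dT+4\int_s^\infty T\ell^2p\,dT=\int_0^sDp\,dT+o(1). \tag{4.3}$$
Indeed, the second integral is $O(k^{0.2})P_\theta(T>s)+o(1)$ by Lemma 3 and (2.5).

For any $\lambda>0$, minimizing a quadratic in $\delta$ gives the pointwise inequality
$$q\|\delta-\delta^*\|^2+\lambda p\|\delta-\delta^\circ\|^2\ge\frac{\lambda pq}{q+\lambda p}\,bD.$$
The two marginal densities of $\mathbf x$ have ratio $p/q$. Integrating and using (4.3), we obtain
$$k\,\mathrm{RSL}(b,\delta)\ge\int_s^\infty\frac{D\lambda pq}{q+\lambda p}\,dT-\int_0^s\frac{D\lambda^2p^2}{q+\lambda p}\,dT-o(\lambda). \tag{4.4}$$
The right side does not depend on $\delta$.

Choose $\lambda=q(s)/(ep(s))$, which is $O(kq(s))$, and substitute $T=s+4y$. For fixed $y$,
$$D/k\to\tfrac12,\qquad \lambda p(T)/q(s)\to e^{-1},\qquad q(T)/q(s)\to e^{-y}.$$
On all of $(0,s]$, Lemma 3 gives
$$D\le Ck,\qquad \ell\ge-o(1),\qquad (\log(p/q))'=(1-\beta)/2\ge\tfrac14-o(1).$$
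So the second integrand in (4.4) is at most $Ckq(s)e^{y/2}$. Apply Fatou's lemma to the first integral and dominated convergence to the second:
$$\liminf\frac{\rho_k(b)}{q(s)}\ge\frac2e\left\{\int_0^\infty\frac{dy}{1+e^{y-1}}-\int_{-\infty}^0\frac{e^{y-1}\,dy}{1+e^{y-1}}\right\}.$$
The expression in braces is $\log(1+e)-\log(1+e^{-1})=1$. Since $q(s)\sim e^{-\varepsilon/4}q(s_k)$, letting $\varepsilon\to0$ in the two bounds proves the theorem.

*Corollary 1:* For fixed $b$, we have $\mathrm{RSL}(b,\delta_b^{2+})\sim64k^{-2}q(2k-4)$, and
$$\frac{\rho_k(b)}{\mathrm{RSL}(b,\delta_b^{2+})}=\exp\left\{-(1+o(1))\sqrt{\frac{b(4-b)}8\,k\log k}\right\}. \tag{4.5}$$

*Proof:* By dominated convergence,
$$\mathrm{RSL}(b,\delta_b^{2+})=\int_{2k-4}^\infty\frac{(T-2k+4)^2}{kT}\,q\,dT\sim\frac{q(2k-4)}{2k^2}\int_0^\infty u^2e^{-u/4}\,du.$$
Also $\log[q(s_k)/q(2k-4)]=-(s_k-2k)/4+O(\log k)$.

The gain is of constant order when the true prior is considerably more diffuse than the assumed one.

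*Corollary 2:* Fix $b$, $\varepsilon$ and $B_0<b/2$. Uniformly for $0<B\le B_0$,
$$\mathrm{RSL}(B,\delta_{w_\varepsilon})=\frac2k+O(e^{-ck}),\qquad \mathrm{RSL}(B,\delta_b^{2+})=1+O(e^{-ck}). \tag{4.6}$$

*Proof:* By [13, Lemma 1], a rule $(1-\hat B(S))\mathbf x$ has RSL equal to $E(\hat B/B-1)^2$ with $BS\sim\chi^2_{k+2}$. The choices $\hat B=(k-2)/S$ and $\hat B=2(k-2)/S$ give $2/k$ and 1. Our two rules agree with these unless $BS\le(B_0/b)(2k+k^{0.55})$, an event of exponentially small probability. In all four cases $0\le\hat B/B\le3k/(BS)$, and this bound has bounded fourth moment for large $k$. The Cauchy–Schwarz inequality finishes the proof.

So for large $k$ a single rule serves both of the aims that make $t=1$ and $t=2$ compete in (1.4).

## 5. NON-NORMAL PRIORS: THE EXACT EXPONENT

Now let $G$ be any probability distribution on the line. For one coordinate we have $\psi(x)=-E_G(\xi\mid x)$ and
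$$\psi'\ge-1,\qquad \psi^2+\psi'+1=E_G(\xi^2\mid x)\le-\log(2\pi f^2)\le C(1+x^2). \tag{5.1}$$
The logarithmic bound is Jensen's inequality applied to $E_G(e^{\xi^2/2}\mid x)=1/(\sqrt{2\pi}f)$; compare [20].

For another distribution $H$ of $\theta$, let $f_H$ be the marginal density of $x$. Let $\mathcal N$ be the set of all such normal mixtures. It is weakly closed, because tightness of the mixtures implies tightness of the mixing distributions. Put $\mathrm{KL}(u,f)=\int u\log(u/f)$ and $U=\psi^2+2\psi'$, and define
$$K(H)=\mathrm{KL}(f_H,f),\qquad r(H)=E_H(x+\psi(x)-\theta)^2=1+E_HU. \tag{5.2}$$
The last equality is Stein's identity. Our exponent is
$$I=I(G)=\inf\{K(H):r(H)>1\}. \tag{5.3}$$
It measures how hard it is to tell $G$ from the priors under which the Bayes rule for $G$ loses to the MLE.

We have $r(G)<1$, and $x$ is admissible in one dimension [7]. So some point mass has $r(H)>1$, and $I<\infty$.

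If $K(H)<\infty$ and $H_n$ is $H$ conditioned on $[-n,n]$, then $r(H_n)\to r(H)$. Also $K(H_n)\to K(H)$ by dominated convergence, since eventually $f_{H_n}\le2f_H$. Compactly supported $H$ therefore suffice in (5.3).

The first lemma is the change of measure used in the Chernoff–Stein lemma of hypothesis testing.

*Lemma 5:* Let $(x_i,y_i)$ be independent copies of a pair $(x,y)$, where $x$ has a density $u$ with $\mathrm{KL}(u,f)<\infty$. Suppose $0<F<E(x+\psi(x)-y)^2$. For each $\varepsilon>0$ and all large $k$, every rule with $E\|\delta(\mathbf x)-\mathbf y\|^2\le kF$ has
$$\mathrm{RSL}(G,\delta)\ge\exp\{-k(\mathrm{KL}(u,f)+\varepsilon)\}.$$

*Proof:* Choose $F<F_1<F_2<E(x+\psi(x)-y)^2$. By Markov's inequality, $\|\delta-\mathbf y\|^2\le kF_1$ with probability at least $1-F/F_1$. By the law of large numbers, with probability tending to 1,
$$\|\delta^*-\mathbf y\|^2\ge kF_2,\qquad \sum_i\log\frac{u(x_i)}{f(x_i)}\le k(\mathrm{KL}(u,f)+\varepsilon/2).$$
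Consider the set of $\mathbf x$ where the last inequality holds and $\|\delta-\delta^*\|\ge\sqrt k(\sqrt{F_2}-\sqrt{F_1})$. Its probability under $u$ is at least $c$. Under $f$ it is therefore at least $c\exp\{-k(\mathrm{KL}(u,f)+\varepsilon/2)\}$. Now use (1.2).

*Lemma 6:* If $I>0$, there is $\lambda_0\in(0,\infty)$ such that
$$K(H)\ge I+\lambda_0(r(H)-1)\quad\text{whenever }K(H)<\infty. \tag{5.4}$$
Moreover $E_Ge^{\lambda\psi^2}<\infty$ for $0<\lambda<\lambda_0$.

*Proof:* On compactly supported $H$, both $K$ and $r$ are finite, $K$ is convex, and $r$ is affine. The pairs $(v_1,v_2)$ with $v_1\ge K(H)$ and $v_2\le r(H)-1$ for some such $H$ form a convex set. It misses the quadrant $v_1<I$, $v_2>0$, and it contains points with $v_2>0$. A separating line gives (5.4) with some $\lambda_0\ge0$. Truncation extends the inequality to all $H$ with $K(H)<\infty$, and taking $H=G$ shows that $\lambda_0>0$.

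Given $\lambda<\lambda_0$, choose $a>0$ with $\lambda_0\Phi(a)>\lambda$. Let $X$ have a bounded, compactly supported density $u$. Let $\sigma=1$ if $\psi(X)\ge0$ and $\sigma=-1$ otherwise. Let $H$ be the law of $\theta=X+a\sigma$, and let $x=\theta+\xi$ with $\xi$ independent of $X$. Since $\psi'\ge-1$,
$$\log f(x)\ge\log f(X)+\psi(X)(x-X)-(x-X)^2/2.$$
The differential entropies satisfy $h(x)\ge h(x\mid\sigma,\xi)=h(X\mid\sigma)\ge h(X)-\log2$. Consequently
$$K(H)\le\mathrm{KL}(u,f)+\log2+(a^2+1)/2.$$
The function $x+\psi(x)$ is nondecreasing, and $\sigma(x-X)\ge0$ with conditional probability $\Phi(a)$. Therefore
$$r(H)\ge\Phi(a)\,E(|\psi(X)|-a)_+^2.$$
Substituting both bounds in (5.4) gives $\mathrm{KL}(u,f)-\lambda\int\psi^2u\ge-C$, with $C$ independent of $u$. Take $u$ proportional to $fe^{\lambda\psi^2}$ on $[-n,n]$. Then $\int_{-n}^nfe^{\lambda\psi^2}\le e^C$ for every $n$.

Let $\chi=\chi_N$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-N,N]$. We shall use the modified risk estimate
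$$W=\psi^2+2(\chi\psi)'. \tag{5.5}$$

*Lemma 7:* Suppose $\lambda>0$ and $\Lambda=\log E_Ge^{\lambda\psi^2}<\infty$. If $K(H)<\infty$, then
$$|E_HW-(r(H)-1)|\le2e_N(H)\sqrt{(K(H)+\Lambda)/\lambda}. \tag{5.6}$$
Here $e_N(H)\le1$, and $e_N(H)\to0$ as $N\to\infty$, uniformly on each set $\{H:K(H)\le K_0\}$.

*Proof:* The entropy inequality states that
$$E_HF\le K(H)+\log E_Ge^F\quad\text{for }F=F(x)\ge0. \tag{5.7}$$
It gives $E_H\psi^2\le(K(H)+\Lambda)/\lambda$. By Stein's identity the left side of (5.6) is $2|E_H[\xi(1-\chi)\psi]|$. So (5.6) holds with $e_N^2=E_H[\xi^2;|x|>N]$.

Finally, $e_N^4\le3P_H(|x|>N)$. Applying (5.7) to a multiple of an indicator gives
$$P_H(|x|>N)\le\frac{K(H)+\log2}{-\log P_G(|x|>N)}.$$

We also need a rule that stays close to the MLE and yet gains a little whenever half the means are moderate. It is an average of three-dimensional rules of the type used by Stein [22].

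*Lemma 8:* For $k\ge6$ there is a function $g$ with $\|g\|\le\frac12$ and
$$R(\theta,\mathbf x+g)\le k-\frac1{20(4+3M^2)}, \tag{5.8}$$
where $M$ is the $\lceil k/2\rceil$th smallest of the $|\theta_i|$.

*Proof:* For a set $J$ of three indices, let $\mathbf x_J$ be $\mathbf x$ with its other coordinates replaced by 0. Put $v=\|\mathbf x_J\|^2$ and $g_J=-\mathbf x_J/(1+v)$. Then $\|g_J\|\le\frac12$ and
$$2\operatorname{div}g_J+\|g_J\|^2=-\frac{6+v}{(1+v)^2}\le-\frac1{1+v}.$$
By Stein's identity and Jensen's inequality, $R(\theta,\mathbf x+g_J)\le k-1/(4+\|\theta_J\|^2)$. Let $g$ be the average of all the $g_J$. At least one twentieth of the triples have $\|\theta_J\|^2\le3M^2$, so convexity of the loss gives (5.8).

*Theorem 2:* For every probability distribution $G$ on the line,
$$\lim_{k\to\infty}-\frac1k\log\rho_k(G)=I(G). \tag{5.9}$$

*Proof:* Let $H$ have compact support and $r(H)>1$. Lemma 5, with $y=\theta\sim H$ and $F=1$, applies to every minimax rule. The upper limit in (5.9) is therefore at most $I$. Since $\rho_k\le1$, this settles the case $I=0$.

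Suppose $I>0$. We shall use the Bayes rule if its estimated risk is favorable, and also if the data are implausible under every $\theta$. The second provision is a test on the empirical distribution, of the kind studied by Hoeffding [18].

*Choice of constants.* Fix $\alpha\in(0,1)$ and $\varepsilon>0$. Put $\lambda=\alpha\lambda_0$, take $\Lambda$ as in Lemma 7, and set
$$C_1=(I+\Lambda)/\lambda,\qquad \varepsilon_1=\varepsilon^2/(128C_1).$$
Choose $a>0$ with $E[\xi^2;\xi^2>a]<\varepsilon_1$, and put $\eta=\min\{1/4,\ \varepsilon_1/a\}$. Then choose $N$ so large that $2P_G(|x|>N)^\eta\le e^{-I}$ and
$$K(H)-\lambda E_HW\ge\alpha I-\varepsilon\quad\text{whenever }K(H)<\infty. \tag{5.10}$$
This is possible because, by (5.4) and (5.6), the left side is at least
$$\alpha I+(1-\alpha)K(H)-2e_N(H)\sqrt{\lambda(K(H)+\Lambda)}.$$
The last two terms have a nonnegative sum when $K(H)$ exceeds some $K_0$ that does not depend on $N$. For $K(H)\le K_0$, the last term tends to zero uniformly.

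Since $W-\psi^2$ is bounded, $Z=\int fe^{\lambda W}$ is finite. Put $\tilde f=fe^{\lambda W}/Z$. Because $\lambda<\lambda_0$, the variable $\psi^2$ still has an exponential moment under $\tilde f$. Hence $\mathrm{KL}(f_H,\tilde f)<\infty$ implies that $E_H\psi^2$ and $K(H)$ are finite. So (5.10) says that $\mathrm{KL}(\cdot,\tilde f)\ge\log Z+\alpha I-\varepsilon$ on $\mathcal N$.

Relative entropy has weakly compact level sets, and $\mathcal N$ is closed. We can therefore choose $\eta'>0$ so that, on the closed $\eta'$-neighborhood $\mathcal N'$ of $\mathcal N$ in the Lévy metric,
$$\mathrm{KL}(\cdot,\tilde f)\ge\log Z+\alpha I-2\varepsilon. \tag{5.11}$$

*The rule.* Let $L_k$ be the empirical distribution of the $x_i$. Let $\mathcal A$ be the event that the following three conditions hold:

1. $\sum\psi(x_i)^2\le C_1k$;
2. at most $\eta k$ of the $|x_i|$ exceed $N$;
3. either $\sum W(x_i)<-\varepsilon k$ or $L_k\notin\mathcal N'$.

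Put $\delta=\delta^*$ on $\mathcal A$, and $\delta=\mathbf x+g$ elsewhere, with $g$ from Lemma 8.

*Its savings loss.* Under $G$, each of Conditions 1 and 2 fails with probability at most $e^{-kI}$, by Chernoff's bound and a union bound over subsets respectively. Condition 3 fails with probability at most $e^{\lambda\varepsilon k}Z^kP_{\tilde f}(L_k\in\mathcal N')$.

Sanov's theorem [12, Theorem 6.2.10] bounds the probability that $L_k$ lies in a weakly closed set by $\exp\{-k\inf\mathrm{KL}(\cdot,\tilde f)+o(k)\}$, the infimum being over that set. By (5.11),
$$P_G(\mathcal A^c)\le\exp\{-k(\alpha I-(2+\lambda)\varepsilon)+o(k)\}. \tag{5.12}$$
Since $\psi=-E_G(\xi\mid x)$ has moments of all orders, Hölder's inequality gives, for every $j>1$,
$$\mathrm{RSL}(G,\delta)\le C_jP_G(\mathcal A^c)^{1-1/j}. \tag{5.13}$$

*Its minimaxity.* Fix $\theta$. Let $\mathcal E$ be the event that
$$L_k\in\mathcal N',\qquad \sum[\xi_i(\chi\psi)(x_i)-(\chi\psi)'(x_i)]\le\varepsilon k/8,$$
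$$\sum\xi_i^21_{\{\xi_i^2>a\}}\le\varepsilon_1k,\qquad \|\xi\|\le\varepsilon k/4.$$
Then $P_\theta(\mathcal E^c)\le Ce^{-ck}$ uniformly in $\theta$, for the following reasons. The mean $E_\theta L_k$ belongs to $\mathcal N$, and Hoeffding's inequality at finitely many of its quantiles controls its distance from $L_k$. The summands in the second requirement are independent, centered by Stein's identity, and bounded in absolute value by $C(1+|\xi_i|)$. Chernoff's bound applies to them and to the last two requirements.

On $\mathcal A$, the loss of $\delta$ exceeds that of $\mathbf x+g$ by at most
$$\begin{aligned}Y&=\sum[\psi(x_i)^2+2\xi_i\psi(x_i)]+\|\xi\|\\
&=\sum W(x_i)+2\sum[\xi_i(\chi\psi)(x_i)-(\chi\psi)'(x_i)]+2\sum\xi_i(1-\chi(x_i))\psi(x_i)+\|\xi\|.\end{aligned}$$
On $\mathcal A\cap\mathcal E$ the first term is less than $-\varepsilon k$. The second and fourth are each at most $\varepsilon k/4$. The third is at most $2\sqrt{C_1k}\sqrt{a\eta k+\varepsilon_1k}\le\varepsilon k/4$. Thus $Y<0$ there.

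Condition 1 also gives $E_\theta[Y^2;\mathcal A]\le Ck^2$. Hence
$$R(\theta,\delta)\le k-\frac1{20(4+3M^2)}+Ck\,P_\theta(\mathcal A\cap\mathcal E^c)^{1/2}. \tag{5.14}$$
If $M\le k$, use the bound $P_\theta(\mathcal E^c)\le Ce^{-ck}$. If $M>k$, Condition 2 forces some $|\xi_i|\ge M-N$, so $P_\theta(\mathcal A)\le2ke^{-(M-N)^2/2}$. In both cases (5.14) is less than $k$ once $k$ exceeds a bound that does not depend on $\theta$.

So $\delta$ is minimax for large $k$. In (5.12) and (5.13), let $k\to\infty$, and then $j\to\infty$, $\varepsilon\to0$ and $\alpha\to1$. This completes the proof.

*Corollary 3:* $I(G)>0$ if and only if $E_Ge^{\lambda\psi^2}<\infty$ for some $\lambda>0$. This holds whenever $\int|\theta|^a\,dG<\infty$ for some $a>0$.

*Proof:* Necessity is part of Lemma 6. For sufficiency, suppose $K(H_n)\to0$. Then $f_{H_n}\to f$ in $L^1$ by Pinsker's inequality. Applying (5.7) to $\lambda\psi^21_{\{\psi^2>v\}}$ shows that $\limsup_nE_{H_n}[\psi^2;\psi^2>v]\to0$ as $v\to\infty$. Hence $E_{H_n}W\to E_GW$ for every $N$. Lemma 7 then gives $r(H_n)\to r(G)<1$, so $I>0$.

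Finally, (5.1) gives $E_Ge^{\lambda\psi^2}\le\int f^{1-2\lambda}$. If $\int(1+|x|)^af<\infty$, Hölder's inequality shows that this is finite for small $\lambda$.

For normal $G$, Theorem 1 and Stirling's formula give $I(G)=(1-\log2)/2$.

## 6. RULES CERTIFIED BY THE UNBIASED RISK ESTIMATE

Let $\mathcal S$ be the class of rules $\mathbf x+g$, with $g$ locally square integrable, that satisfy $2\operatorname{div}g+\|g\|^2\le0$ in the weak sense. That is,
$$\int(\|g\|^2\eta-2g\cdot\nabla\eta)\,d\mathbf x\le0 \tag{6.1}$$
for every compactly supported $C^1$ function $\eta\ge0$. This class includes Baranchik's rules, and the Bayes rules whose marginal density has a superharmonic square root.

The next lemma is essentially Berger's result [3, 4]. We include a proof to cover the weak formulation.

*Lemma 9:* The rule $\delta_b^{2+}$ minimizes $\mathrm{RSL}(b,\delta)$ over $\mathcal S$.

*Proof:* Let $f_k$ be the marginal density of $\mathbf x$. Write $g^*=-b\mathbf x$ and $\delta_b^{2+}=\mathbf x+g_0$. Then $g_0=\nabla\log F_k$, where $F_k\ge f_k$ is $C^1$, equals $f_k$ on the ball $bS\le2k-4$, and is proportional to $S^{2-k}$ outside it. Outside the ball, $2\operatorname{div}g_0+\|g_0\|^2=0$.

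Let $\mathbf x+g_0+h\in\mathcal S$ have finite RSL, and let $\zeta$ be a smooth cutoff function. For $\eta=(F_k-f_k)\zeta^2$, the function $g_0$ gives equality in (6.1). Subtracting this equality from (6.1) for $g_0+h$ gives
$$2\int\zeta^2f_k\,h\cdot(g_0-g^*)\ge\int(F_k-f_k)(\zeta^2\|h\|^2-4\zeta\,h\cdot\nabla\zeta)\ge-4\int F_k\|\nabla\zeta\|^2.$$
Take $\zeta(\mathbf x)=\zeta_1(\mathbf x/n)$, with $\zeta_1=1$ near the origin. The last integral is $O(n^{2-k})$. Letting $n\to\infty$ gives $\int f_k\,h\cdot(g_0-g^*)\ge0$, which proves the lemma.

For a normal prior, then, (4.5) is the advantage over the whole of $\mathcal S$. For other priors with $I(G)>0$ the advantage is larger.

*Theorem 3:* Suppose that $I(G)>0$ and that $G$ is not normal, point masses being counted as normal. There is $I_0<I(G)$ such that, for all large $k$,
$$\inf_{\delta\in\mathcal S}\mathrm{RSL}(G,\delta)\ge e^{-kI_0}. \tag{6.2}$$
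Thus $\rho_k(G)/\inf_{\mathcal S}\mathrm{RSL}(G,\delta)$ tends to zero exponentially fast.

*Proof:* We first show that some smooth, compactly supported density $u$ satisfies
$$\int Uu>0,\qquad \mathrm{KL}(u,f)<I. \tag{6.3}$$
Suppose not. The function $U$ is positive somewhere, since $r(H)>1$ for some $H$. The separation argument of Lemma 6 therefore gives $\lambda\ge0$ such that $\mathrm{KL}(u,f)-\lambda\int Uu\ge I$ for all smooth, compactly supported densities $u$. Take $u$ proportional to $\chi_Nfe^{\lambda U}$ and let $N\to\infty$. This gives
$$Z=\int fe^{\lambda U}\le e^{-I},$$
and in particular $\lambda>0$.

Put $\tilde f=fe^{\lambda U}/Z$. Choose compactly supported $H_n$ with $r(H_n)>1$ and $K(H_n)\to I$. As in Csiszár's treatment of information projections [11],
$$\mathrm{KL}(f_{H_n},\tilde f)=K(H_n)-\lambda(r(H_n)-1)+\log Z\le K(H_n)-I\to0.$$
Since $\mathcal N$ is closed, $\tilde f$ is a normal mixture.

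Every normal mixture density extends to an entire function bounded in modulus by $\exp\{(\operatorname{Im}x)^2/2\}$. So $U=2f''/f-(f'/f)^2$ is meromorphic, and the identity $e^{\lambda U}=Z\tilde f/f$ holds in the complex plane away from the zeros of $f$. A pole of $U$ would give the left side an essential singularity, whereas the right side is meromorphic. Hence $U$ is entire, and $f$ and $\tilde f$ have the same zeros with the same multiplicities. Both have order at most 2. By Hadamard's factorization theorem, $U$ is a polynomial of degree at most 2.

On the real line $U\ge-2$, $E_GU<0$, and $U$ is somewhere positive. It must therefore be a quadratic with positive leading coefficient. Now
$$(\sqrt f)''=\tfrac14U\sqrt f$$
is the harmonic oscillator equation. Its nonzero square integrable solutions are Hermite functions, up to location and scale, and only the Gaussian one has no zero. So $f$ is normal, and hence so is $G$. This contradiction proves (6.3).

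Take $u$ as in (6.3) and put $v=u'/u$ where $u>0$. The number $F=\int v^2u$ is positive, and it is finite because $u'^2\le2u\sup|u''|$. Let the $x_i$ be independent with density $u$, and put $y_i=x_i+v(x_i)$. With $\eta=\prod u(x_i)$, inequality (6.1) says that
$$E\|\delta-\mathbf y\|^2\le kF\quad\text{for every }\delta\in\mathcal S.$$
Integration by parts gives
$$E(x+\psi(x)-y)^2=F+\int Uu>F.$$
Lemma 5 now yields (6.2) for any $I_0$ strictly between $\mathrm{KL}(u,f)$ and $I$. The last assertion follows from Theorem 2.

*Note 1:* For every $k\ge3$, a standard projection argument shows that (1.3) is attained by a rule that is unique almost everywhere. The minimax rules form a convex set, and by Fatou's lemma this set is closed in the Hilbert distance of (1.2). Uniqueness makes the optimal rule admissible. It also shows that the optimal rules for two priors either coincide or have noncomparable risk functions, which is the counterpart of Theorem 3 of [13].

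*Note 2:* By Brown [8], an admissible rule is generalized Bayes, and so agrees almost everywhere with an analytic function. The rule $\delta_b^{2+}$ does not. Hence $\rho_k(b)<\mathrm{RSL}(b,\delta_b^{2+})$ for every $k\ge3$.

*Note 3:* The three theorems are asymptotic, and we give no numerical bound on the dimension required. For $b=1$, formula (3.1) already needs $k>150$. The comparisons with truncated Bayes rules concern savings loss. We do not claim that the explicit rules are admissible, or that they dominate $\delta_b^{2+}$ at every $\theta$.

## REFERENCES

[1] Amos, D.E., "Computation of Modified Bessel Functions and Their Ratios," *Mathematics of Computation*, 28 (1974), 239–51.

[2] Baranchik, A.J., "A Family of Minimax Estimators of the Mean of a Multivariate Normal Distribution," *Annals of Mathematical Statistics*, 41 (1970), 642–5.

[3] Berger, J., "Bayesian Robustness and the Stein Effect," *Journal of the American Statistical Association*, 77 (1982), 358–68.

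[4] ———, "Estimation in Continuous Exponential Families: Bayesian Estimation Subject to Risk Restrictions and Inadmissibility Results," in *Statistical Decision Theory and Related Topics III*, Vol. 1, New York: Academic Press, 1982, 109–41.

[5] Bhagwat, P., Strawderman, W.E. and George, E.I., "Proper Bayes Minimax Multiple Shrinkage Estimation," arXiv:2607.23717, 2026.

[6] Bickel, P.J., "Minimax Estimation of the Mean of a Normal Distribution Subject to Doing Well at a Point," in *Recent Advances in Statistics*, New York: Academic Press, 1983, 511–28.

[7] Blyth, C.R., "On Minimax Statistical Decision Procedures and Their Admissibility," *Annals of Mathematical Statistics*, 22 (1951), 22–42.

[8] Brown, L.D., "Admissible Estimators, Recurrent Diffusions, and Insoluble Boundary Value Problems," *Annals of Mathematical Statistics*, 42 (1971), 855–903.

[9] ——— and Low, M.G., "A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation," *Annals of Statistics*, 24 (1996), 2524–35.

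[10] Chen, S.-Y., "Restricted Risk Bayes Estimation for the Mean of the Multivariate Normal Distribution," *Journal of Multivariate Analysis*, 24 (1988), 207–17.

[11] Csiszár, I., "Sanov Property, Generalized I-Projection and a Conditional Limit Theorem," *Annals of Probability*, 12 (1984), 768–93.

[12] Dembo, A. and Zeitouni, O., *Large Deviations Techniques and Applications*, 2nd ed., New York: Springer, 1998.

[13] Efron, B. and Morris, C., "Stein's Estimation Rule and Its Competitors—An Empirical Bayes Approach," *Journal of the American Statistical Association*, 68 (1973), 117–30.

[14] Feller, W., *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., New York: Wiley, 1971.

[15] Fourdrinier, D., Strawderman, W.E. and Wells, M.T., "On the Construction of Bayes Minimax Estimators," *Annals of Statistics*, 26 (1998), 660–71.

[16] George, E.I., "Minimax Multiple Shrinkage Estimation," *Annals of Statistics*, 14 (1986), 188–205.

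[17] Hodges, J.L. and Lehmann, E.L., "The Use of Previous Experience in Reaching Statistical Decisions," *Annals of Mathematical Statistics*, 23 (1952), 396–407.

[18] Hoeffding, W., "Asymptotically Optimal Tests for Multinomial Distributions," *Annals of Mathematical Statistics*, 36 (1965), 369–401.

[19] James, W. and Stein, C., "Estimation with Quadratic Loss," *Proceedings of the Fourth Berkeley Symposium*, 1 (1961), 361–79.

[20] Jiang, W. and Zhang, C.-H., "General Maximum Likelihood Empirical Bayes Estimation of Normal Means," *Annals of Statistics*, 37 (2009), 1647–84.

[21] Shao, P.Y.-S. and Strawderman, W.E., "Improving on the James-Stein Positive-Part Estimator," *Annals of Statistics*, 22 (1994), 1517–38.

[22] Stein, C., "Inadmissibility of the Usual Estimator for the Mean of a Multivariate Normal Distribution," *Proceedings of the Third Berkeley Symposium*, 1 (1956), 197–206.

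[23] ———, "Estimation of the Mean of a Multivariate Normal Distribution," *Annals of Statistics*, 9 (1981), 1135–51.
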